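# A Kneser–Poulsen Theorem for Binary Hamming Balls in the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest intersection of three binary Hamming balls, which governs list reconstruction with list size two, is found by moving the centers as close together as possible. For four or more balls, a displacement that increases no distance can destroy an exponentially large intersection. In this work, we ask which displacements are safe, and we answer the question for the exponential rate when radii and distances grow linearly with the length. We prove that a displacement never lowers the rate, for any choice of possibly unequal radii, if and only if it never empties a nonempty intersection of the corresponding balls in the solid cube. This covers every 1-Lipschitz map of the binary cube into itself. We also characterize the configurations that maximize the rate, for all radii and after any padding by zeros, among those with at least the same distances: no four centers may form a regular tetrahedron on three coordinates. Finally, we determine the maximum intersection of four binary balls exactly, for every length, every radius and every even minimum distance.

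## I. Introduction

Let $\Sigma=\{0,1\}$, let $d$ be the Hamming distance on $\Sigma^n$, and let $B_r(x)$ be the ball of radius $r$ around $x$. For a configuration of centers $X=(x_1,\ldots,x_m)$ and radii $r=(r_1,\ldots,r_m)$, we write
$$I_r(X)=\Big|\bigcap_{i=1}^m B_{r_i}(x_i)\Big|.$$
When all radii are equal, $N_r^{(n)}(m,k)$ denotes the maximum of $I_r(X)$ over centers at pairwise distance at least $k$. In Levenshtein's reconstruction problem [2], any number of distinct reads larger than $N_r^{(n)}(m,k)$ leaves fewer than $m$ candidate codewords.

Levenshtein treated $m=2$, and Yaakobi and Bruck [3] treated $m=3$. Vu, Wang and Vu [1] recently computed the three-ball exponent $f_3(\alpha,\beta)$ for $r=\alpha n$ and $k=\beta n$. Their starting point is a monotonicity principle: bringing three centers closer together does not decrease the intersection.

For four binary centers, Honkala [5] showed that the distances no longer determine the size of the intersection. Junnila et al. [6] gave a counting formula for arbitrary given centers. For fixed radius and distance and large $n$, Junnila, Laihonen and Lehtilä [4] showed that the maximum is attained by a *sunflower*, that is, by words with disjoint supports. These results do not say what becomes of the monotonicity principle.

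In Euclidean space, the principle has a weak and a strong form. Kirszbraun's theorem [7] states that a nonempty intersection of balls stays nonempty when the centers are contracted. The Kneser–Poulsen conjecture for intersections states that its volume does not decrease. Bezdek and Connelly [8] proved the conjecture in the plane, and Aishwarya and Li [9] proved an entropic version for Gaussian noise. In the Hamming cube, even the weak form fails.

In this paper, we ask *for which pairs of configurations $X,Y$ the intersection around $Y$ has at least the exponential rate of the intersection around $X$, for all radii*. To our knowledge, this question has not been considered before. Our main result (Theorem 5) is that the failure of the weak form is the only obstruction: the rate inequality holds if and only if Kirszbraun's property holds in $[0,1]^n$. In that case, at every length $n\ge2$,
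$$I_r(X)\le 4\,I_{r+s}(Y),\qquad s=\sqrt{(n/2)\log(mn)},$$
where $s$ is added to every radius. Note that $s=o(n)$ whenever $m=e^{o(n)}$.

We then determine the case of equality in the underlying inequality (Theorem 7). We show that the three-ball principle extends, at the level of rates, precisely to target configurations without a tetrahedron (Theorem 9). We also find $N_r^{(n)}(4,k)$ exactly for all $n$, all $r$ and all even $k$ (Theorem 11).

Our approach is a median decomposition. The rate is dual to a partition function, and nonemptiness is dual to the cost of a weighted median. We express the logarithm of the partition function through an average of median costs, in which the weight of one random center is raised.

The closest related argument that we know comes from holographic entropy, where 1-Lipschitz maps between cubes are used to prove inequalities between minimum cuts [10]. For balanced inequalities, such maps give a majorization relation once one terminal is singled out. This was conjectured in [11] and proved in [12], [13]. Our hypothesis is strictly weaker than the existence of such a map, as Section VI shows.

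## II. Problem Setup and Entropy Reduction

Throughout, $X$ and $Y$ consist of $m$ words of the same length $n\ge 2$, with repetitions allowed. Radii are real, logarithms are natural, $H$ is the binary entropy function, and $e_i$ is the $i$th unit vector.

The $c$th *column* of $X$ is the set $S_c=\{i:x_{i,c}=1\}$. Its sign vector $v_c\in\{\pm1\}^m$ equals $+1$ exactly on $S_c$. Two configurations are *congruent* if their columns agree up to order and complementation. We call $X$ an *expansion* of $Y$ if $d(x_i,x_j)\ge d(y_i,y_j)$ for all $i,j$. To pass to the linear regime, we repeat every coordinate $L$ times and denote the result by $X^{(L)}$.

We first record the basic counterexample. All pairwise distances equal $2$ in both
$$X=(1000,0100,0010,0001),\qquad Y=(0000,0110,1010,1100).$$
Take the common radius $\rho L$ with $1<\rho<3/2$. The intersection around $X^{(L)}$ contains $B_{(\rho-1)L}(0)$, so it is exponentially large. The intersection around $Y^{(L)}$ is empty, because the four distances from any word sum to at least $6L$.

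For $p\in[0,1]^n$ and $x\in\Sigma^n$, let $d(p,x)=\sum_c|p_c-x_c|$. This is an affine function of $p$. We define
$$f_X(r)=\max\Big\{\sum_{c=1}^nH(p_c):\ p\in[0,1]^n,\ d(p,x_i)\le r_i\text{ for all }i\Big\},$$
with $f_X(r)=-\infty$ if no $p$ is feasible. We call $r$ *interior* for $X$ if some $p\in[0,1]^n$ has $d(p,x_i)<r_i$ for all $i$. The next two lemmas are standard maximum-entropy arguments.

**Lemma 1 (Entropy bounds).** *Suppose that $X$ has $m'$ distinct centers, and let $s=\sqrt{(n/2)\log(m'n)}$. Then*
$$I_r(X)\le e^{f_X(r)}\le 4\,I_{r+s}(X).$$

*Proof.* If the intersection is nonempty, let $p$ be the mean of a uniformly random word in it. Then $p$ is feasible, and subadditivity of entropy gives $\log I_r(X)\le\sum_cH(p_c)$.

For the second inequality, we may assume that a maximizer $p$ exists. Let $W$ be a random word with independent coordinates and mean $p$. By Hoeffding's inequality,
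$$\Pr[d(W,x_i)>d(p,x_i)+s]\le e^{-2s^2/n}=\frac1{m'n}.$$
Hence $W$ lies outside $\bigcap_iB_{r_i+s}(x_i)$ with probability $\delta\le1/n$. The entropy of $W$ is $f_X(r)$. Conditioning on whether $W$ lies in this intersection gives
$$f_X(r)\le\log2+\log I_{r+s}(X)+\delta n\log2\le\log\big(4I_{r+s}(X)\big).\qquad\square$$

For weights $\lambda\in[0,\infty)^m$, write $\lambda(S)=\sum_{i\in S}\lambda_i$, and let $\bar S$ be the complement of $S$. We define the partition function
$$Z_X(\lambda)=\sum_{z\in\Sigma^n}e^{-\sum_i\lambda_id(z,x_i)}=\prod_{c=1}^n\big(e^{-\lambda(S_c)}+e^{-\lambda(\bar S_c)}\big).$$

**Lemma 2 (Dual formula).** *For every $r$,*
$$f_X(r)=\inf_{\lambda\ge0}\big\{\log Z_X(\lambda)+\langle\lambda,r\rangle\big\}.\tag{1}$$
*The infimum is attained if $r$ is interior for $X$.*

*Proof.* The function $\sum_cH(p_c)+\sum_i\lambda_i(r_i-d(p,x_i))$ is continuous and concave on the compact set $[0,1]^n$, and affine in $\lambda$. By the minimax theorem, we may exchange the maximum over $p$ and the infimum over $\lambda$. Taking the infimum first gives $f_X(r)$. Taking the maximum first gives the right side of (1), since
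$$\max_{0\le p\le1}\{H(p)-(1-p)a-pb\}=\log(e^{-a}+e^{-b}).$$
If $p$ satisfies the distance constraints strictly, the expression in (1) is at least $\sum_i\lambda_i(r_i-d(p,x_i))$. This tends to infinity with $\lambda$, so the infimum is attained. $\square$

Since $Z_{X^{(L)}}=Z_X^L$, we have $f_{X^{(L)}}(Lr)=Lf_X(r)$. The function $f_X$ is concave, and hence continuous at every interior $r$. Lemma 1, with $s=O(\sqrt{L\log L})$, therefore gives
$$\lim_{L\to\infty}\frac1L\log I_{Lr}(X^{(L)})=f_X(r)\qquad\text{for interior }r.\tag{2}$$
If $f_X(r)=-\infty$, all these intersections are empty. Thus $f_X$ is the exponential rate in the linear regime.

## III. Median Decomposition of the Partition Function

Let $\Lambda=\sum_i\lambda_i$. The *median cost* of $X$ is
$$M_X(\lambda)=\min_{z\in\Sigma^n}\sum_i\lambda_id(z,x_i)=\sum_c\min\{\lambda(S_c),\lambda(\bar S_c)\}=\frac12\sum_c\big(\Lambda-|\langle v_c,\lambda\rangle|\big).\tag{3}$$
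The minimum over $[0,1]^n$ is the same, because the objective is affine. We now express $\log Z_X$ in terms of $M_X$.

### A. Raising the weight of a random center

For $\theta,w\in[0,1]$, we define
$$K_w(\theta)=(1-\theta)\big(1+\min\{\theta,w\}\big).$$

**Lemma 3 (Averaged median cost).** *Let $\mu$ be a probability vector, and let $\theta_c=|\langle v_c,\mu\rangle|$. For every $w\in[0,1]$,*
$$\sum_{i=1}^m\mu_iM_X(\mu+we_i)=\frac12\sum_cK_w(\theta_c).$$

*Proof.* Fix a column $v$, and choose its sign so that $\theta=\langle v,\mu\rangle\ge0$. The indices with $v_i=1$ have total weight $(1+\theta)/2$. Therefore
$$\sum_i\mu_i|\langle v,\mu+we_i\rangle|=\frac{1+\theta}2(\theta+w)+\frac{1-\theta}2|\theta-w|=\begin{cases}w+\theta^2,&\theta\le w,\\(1+w)\theta,&\theta\ge w.\end{cases}$$
Subtracting this from the total weight $1+w$ gives $K_w(\theta)$ in both cases. The claim follows from (3). $\square$

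### B. Averaging over the added weight

**Lemma 4 (Median decomposition).** *For every $\Lambda>0$, there is a finite positive measure $\nu_\Lambda$ on $[0,1]$, with strictly positive density on $(0,1)$, such that for every configuration $X$ and every probability vector $\mu$,*
$$\log Z_X(\Lambda\mu)=n\log(1+e^{-\Lambda})-2\int\sum_{i=1}^m\mu_iM_X(\mu+we_i)\,d\nu_\Lambda(w).\tag{4}$$

*Proof.* Let $g(\theta)=\log\cosh(\Lambda\theta/2)$. The product formula for $Z_X$ gives
$$\log Z_X(\Lambda\mu)=n\log(1+e^{-\Lambda})-\sum_c\big(g(1)-g(\theta_c)\big).$$
By Lemma 3, it suffices to find $\nu_\Lambda$ with $g(1)-g(\theta)=\int K_w(\theta)\,d\nu_\Lambda(w)$ for all $\theta\in[0,1]$. We write
$$g(1)-g(\theta)=(1-\theta)h(\theta),\qquad h(\theta)=\int_0^1g'\big(\theta+\tau(1-\theta)\big)\,d\tau.\tag{5}$$
The function $g'(\theta)=(\Lambda/2)\tanh(\Lambda\theta/2)$ satisfies $g''>0$ and $g'''<0$ for $\theta>0$. Differentiating under the integral shows that $h'>0$ and $h''<0$ on $[0,1]$. Differentiating the first identity in (5) at $0$ gives $h'(0)=h(0)$, because $g'(0)=0$.

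Let $\nu_\Lambda$ have density $-h''$ on $(0,1)$ and an atom of mass $h'(1)$ at $1$. Then $\nu_\Lambda((\tau,1])=h'(\tau)$ for $0\le\tau<1$, and the total mass is $h'(0)=h(0)$. Consequently,
$$\int\big(1+\min\{\theta,w\}\big)\,d\nu_\Lambda(w)=h(0)+\int_0^\theta h'(\tau)\,d\tau=h(\theta).$$
Multiplying by $1-\theta$ completes the proof. $\square$

## IV. Monotonicity of the Entropy Rate

### A. Main theorem: nonemptiness decides the comparison

**Theorem 5 (Kneser–Poulsen criterion).** *For binary configurations $X$ and $Y$, the following are equivalent.*

- *(a) For every $p\in[0,1]^n$, there is $p'\in[0,1]^n$ with $d(p',y_i)\le d(p,x_i)$ for all $i$.*
- *(b) $M_Y(\lambda)\le M_X(\lambda)$ for all $\lambda\ge0$.*
- *(c) $Z_Y(\lambda)\ge Z_X(\lambda)$ for all $\lambda\ge0$.*
- *(d) $f_Y(r)\ge f_X(r)$ for all $r\in\mathbb R^m$.*

*If they hold and $Y$ has $m'$ distinct centers, then for all $r$,*
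$$I_r(X)\le4\,I_{r+s}(Y),\qquad s=\sqrt{(n/2)\log(m'n)}.\tag{6}$$

*Proof.* Applying (a) to a word attaining $M_X(\lambda)$ gives (b).

Assume (b), and let $F=M_X-M_Y$. By Lemma 4, for $\lambda=\Lambda\mu\ne0$,
$$\log\frac{Z_Y(\lambda)}{Z_X(\lambda)}=2\int\sum_i\mu_iF(\mu+we_i)\,d\nu_\Lambda(w)\ge0.\tag{7}$$
Since $Z_X(0)=Z_Y(0)$, this proves (c).

Lemma 2 shows that (c) implies (d).

Assume (d), fix $p$, and put $r_i=d(p,x_i)$. Then $f_Y(r)\ge f_X(r)\ge0$, so some $p'$ is feasible for $Y$. This is (a).

Finally, (d) and Lemma 1 give $I_r(X)\le e^{f_X(r)}\le e^{f_Y(r)}\le4I_{r+s}(Y)$. $\square$

We write $X\preceq Y$ when these conditions hold. Condition (a) compares only the sets of radii at which the intersections become nonempty. The theorem says that this comparison already orders the rates at all radii.

**Corollary 6 (Two classes of contractions).** *We have $X\preceq Y$ in each of the following cases.*

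- *(i) $y_i=\varphi(x_i)$ for all $i$, where $\varphi:\Sigma^n\to\Sigma^n$ is 1-Lipschitz.*
- *(ii) $d(y_i,y_j)\le\frac12d(x_i,x_j)$ for all $i,j$.*

*In (ii), no constant larger than $1/2$ works for all $m$ and $n$.*

*Proof.* For (i), apply $\varphi$ to a word attaining $M_X(\lambda)$. This gives (b).

For (ii), let $\mu$ be a probability vector, and put
$$Q_X=\sum_{i<j}\mu_i\mu_jd(x_i,x_j)=\sum_c\mu(S_c)\mu(\bar S_c).$$
By (3), $Q_X\le M_X(\mu)\le2Q_X$, and likewise for $Y$. Hence $M_Y(\mu)\le2Q_Y\le Q_X\le M_X(\mu)$, and (b) follows by homogeneity.

For sharpness, let $m\ge4$ be a power of two. Let $X$ be a sunflower of $m$ words of weight $m/2-1$. Let $Y$ be the simplex code of length $m-1$, padded with zeros. Every distance drops from $m-2$ to $m/2$, and the ratio tends to $1/2$. However, for uniform $\mu$ we have $M_Y(\mu)=(m-1)/2>m/2-1=M_X(\mu)$. $\square$

### B. The case of equality

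For a set $T$ of indices, let $X_T=(x_i)_{i\in T}$.

**Theorem 7 (Strict monotonicity).** *Let $X\preceq Y$, and let $\lambda\ge0$ have nonempty support $T$. Then $Z_X(\lambda)=Z_Y(\lambda)$ if and only if $X_T$ and $Y_T$ are congruent. In particular, if they are not congruent and $\lambda$ attains the infimum in (1) for $f_Y(r)$, then $f_X(r)<f_Y(r)$.*

*Proof.* Congruence clearly gives equality. The last statement follows from the first and Lemma 2. It remains to prove that equality forces congruence.

Condition (b) passes to $X_T$ and $Y_T$, so we may assume that all entries of $\mu=\lambda/\Lambda$ are positive. By (7) and continuity,
$$F(\mu+we_i)=0\qquad\text{for all }i\text{ and all }w\in[0,1].\tag{8}$$
For each pair $\pm v$ of sign vectors, let $\kappa_v$ be the number of columns of $Y$ equal to $\pm v$, minus the corresponding number for $X$. With all sums taken over such pairs,
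$$2F(\eta)=\sum_v\kappa_v|\langle v,\eta\rangle|,\qquad\sum_v\kappa_v=0.$$
We must show that every $\kappa_v$ vanishes. We use the following observation.

(∗) *If $G(\xi)=\sum_{v\in V}\kappa_v|\langle v,\xi\rangle|$ is nonnegative on $\mathbb R^m$ and $\sum_{v\in V}\kappa_v=0$, then $\kappa_v=0$ for all $v\in V$.*

Indeed, all sign vectors have the same Euclidean norm, so $G$ has mean zero on the unit sphere. Thus $G\equiv0$. If $\kappa_v\ne0$, then $G$ would not be differentiable at a point of $v^\perp$ lying on none of the other hyperplanes.

Now let $v$ be nonconstant with $\langle v,\mu\rangle\ne0$. Choose its sign so that $w=\langle v,\mu\rangle\in(0,1)$, and choose $i$ with $v_i=-1$. Then $\eta=\mu+we_i$ has positive entries and is orthogonal to $v$. Let $V$ consist of the pairs orthogonal to $\eta$. All other terms of $F$ are linear near $\eta$, and $F(\eta)=0$. Hence, for small $\xi$,
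$$G(\xi)=F(\eta+\xi)+F(\eta-\xi)\ge0.$$
By homogeneity, $G\ge0$ everywhere. Taking $\xi$ to be a small multiple of $e_i$ and using (8) gives $\sum_{v'\in V}\kappa_{v'}=0$. By (∗), $\kappa_v=0$.

Only the constant pair and the pairs orthogonal to $\mu$ remain. The coefficient of the constant pair equals $2F(\mu)=0$. Let $V$ now consist of the pairs orthogonal to $\mu$, whose coefficients therefore sum to zero. The corresponding $G$ equals $2F\ge0$ on the positive orthant. It is also invariant under adding multiples of $\mu$, so it is nonnegative everywhere. A final application of (∗) completes the proof. $\square$

If $r$ is interior for $Y$ and $f_X(r)<f_Y(r)$, then Lemma 1 and (2) show that $I_{Lr}(X^{(L)})/I_{Lr}(Y^{(L)})$ tends to zero exponentially. In this situation, monotonicity holds for large $L$ with no enlargement of the radii.

## V. Extremal Center Configurations

### A. Configurations that dominate all their expansions

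Fix $Y$ and write $d_{ij}=d(y_i,y_j)$. Let $n_{ij|kl}$ count the coordinates $c$ with $y_{i,c}=y_{j,c}\ne y_{k,c}=y_{l,c}$. We say that $Y$ *contains a tetrahedron* if $n_{ij|kl}$, $n_{ik|jl}$ and $n_{il|jk}$ are all positive for some $i,j,k,l$. Equivalently, four centers have pairwise distance $2$ on some three coordinates.

Triples and sunflowers contain no tetrahedron. Neither does any configuration whose indices can be placed on a circle so that every column is an arc.

In the terminology of Bandelt and Dress [14], $Y$ contains no tetrahedron exactly when its columns form a weakly compatible split system. The next lemma is a known consequence of their theory (see also [15]). We include a proof for completeness.

**Lemma 8 (Pairwise intersection suffices).** *Suppose that $Y$ contains no tetrahedron and that $r_i+r_j\ge d_{ij}$ for all $i,j$, including $i=j$. Then some $p\in[0,1]^n$ satisfies $d(p,y_i)\le r_i$ for all $i$.*

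*Proof.* We use induction on the number of columns. With no columns, the claim is that $r_i\ge0$, which holds. If the last column $S$ is constant, give $p_n$ that constant value and delete the column. Otherwise, put
$$\sigma=\tfrac12\min_{i,j\in S}(r_i+r_j-d_{ij}),\qquad\tau=\tfrac12\min_{k,l\notin S}(r_k+r_l-d_{kl}).$$
Both numbers are nonnegative. Take $i,j,k,l$ attaining the minima. Then $n_{ij|kl}\ge1$, so one of $n_{ik|jl}$ and $n_{il|jk}$ is zero. After exchanging $k$ and $l$ if necessary, it is the first. Counting column by column,
$$2(\sigma+\tau)\ge d_{ik}+d_{jl}-d_{ij}-d_{kl}=2(n_{ij|kl}-n_{ik|jl})\ge2.$$
Thus $p_n=\min\{1,\tau\}$ satisfies $p_n\le\tau$ and $1-p_n\le\sigma$.

Delete the last column. Subtract $1-p_n$ from the radii indexed by $S$, and subtract $p_n$ from the others. For pairs on the same side of $S$, the hypothesis is preserved by the choice of $p_n$. For pairs on opposite sides, both sides of the inequality drop by $1$. The induction hypothesis supplies the remaining coordinates of $p$. $\square$

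**Theorem 9 (The tetrahedron is the only obstruction).**

*(i) If $Y$ contains no tetrahedron, then $X\preceq Y$ for every expansion $X$ of $Y$. Moreover, for any number of centers and all radii,*
$$I_r(X)\le4\,I_{r+s}(Y),\qquad s=\sqrt{\tfrac32\,n\log n}.$$

*(ii) If $Y$ contains a tetrahedron, append $3m-11$ zero coordinates to it. Then there are an expansion $X$ and radii $r$ such that $I_{Lr}(X^{(L)})$ grows exponentially in $L$, while $I_{Lr}(Y^{(L)})=0$ for all $L$.*

*Proof.* (i) Given $p\in[0,1]^n$, put $r_i=d(p,x_i)$. The triangle inequality gives $r_i+r_j\ge d(x_i,x_j)\ge d_{ij}$. Hence Lemma 8 yields condition (a).

No three coordinates of $Y$ display all eight patterns, since $000,011,101,110$ would form a tetrahedron. By the Sauer–Shelah lemma [16], $Y$ has at most $1+n+\binom n2\le n^2$ distinct centers. The inequality now follows from (6).

(ii) Suppose that $y_1,\ldots,y_4$ form a tetrahedron on three columns. Replace these columns and one appended column by $\{1\},\{2\},\{3\},\{4\}$. Replace the other $3(m-4)$ appended columns by three copies of $\{j\}$ for each $j\ge5$. Call the result $X$.

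Distances among the first four centers are unchanged. Every other distance loses at most $3$ and gains at least $3$. Thus $X$ is an expansion of $Y$.

For $\lambda=e_1+\cdots+e_4$, formula (3) gives $M_X(\lambda)=M_Y(\lambda)-2$. Let $z$ attain $M_X(\lambda)$, and put $r_i=d(z,x_i)+1/4$. Then $r$ is interior for $X$, and $f_X(r)>0$. On the other hand, $r_1+\cdots+r_4<M_Y(\lambda)$, so $f_Y(r)=-\infty$. The claim follows from (2). $\square$

Thus, if prescribed lower bounds on the distances are met exactly by a configuration without a tetrahedron, that configuration maximizes the rate for all radii at once. For example, when $n\ge mt$, the sunflower $Y$ with words of weight $t$ satisfies
$$I_r(Y)\le N_r^{(n)}(m,2t)\le4I_{r+s}(Y).$$

We also obtain the strict gap between $f_3$ and the two-ball exponent $g_2$ that was observed numerically in [1]. Let $X=(a,b,c)$ have all distances equal to $\beta n>0$, and let $Y=(a,b,b)$. Take all radii equal to $\alpha n$, with $\beta/2<\alpha<1/2$. Then $X\preceq Y$ by Theorem 9.

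By symmetry and convexity, the infimum (1) for the pair $(a,b)$ is attained at some $(\ell,\ell)$. Here $\ell>0$, because $g_2(\alpha,\beta)\le H(\alpha)<\log2$. Hence $(\ell,\ell/2,\ell/2)$ is a minimizer for $Y$ with full support, and Theorem 7 gives $f_3(\alpha,\beta)<g_2(\alpha,\beta)$.

### B. The exact maximum for four balls

For four centers, removing a tetrahedron is monotone with no error term. We introduce variables $u_1,\ldots,u_m$ and put $u_S=\prod_{i\in S}u_i$ and $A_S=u_S+u_{\bar S}$. Let $\Phi_r$ be the linear functional that sends $\prod_iu_i^{D_i}$ to $1$ if $D_i\le r_i$ for all $i$, and to $0$ otherwise. Then
$$I_r(X)=\Phi_r\Big(\prod_cA_{S_c}\Big).$$

**Lemma 10 (Exact moves).** *For any radii, none of the following operations decreases $I_r(X)$:*

1. *replacing a column $S$ by $\emptyset$;*
2. *replacing two columns $S,T$ by $S\cap T,S\cup T$;*
3. *for $m=4$, replacing the columns $\emptyset,\{1,2\},\{1,3\},\{1,4\}$ by $\{1\},\{2\},\{3\},\{4\}$.*

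The second operation is the usual uncrossing. The third is the exchange of cuts that appears in the monogamy inequality for holographic entropy (see [10]).

*Proof.* Direct expansion gives
$$\begin{aligned}
A_\emptyset-A_S&=(1-u_S)(1-u_{\bar S}),\\
A_{S\cap T}A_{S\cup T}-A_SA_T&=u_{S\cap T}\,u_{\overline{S\cup T}}\,(1-u_{S\setminus T}^2)(1-u_{T\setminus S}^2),\\
A_1A_2A_3A_4-A_\emptyset A_{12}A_{13}A_{14}&=\prod_{i=1}^4u_i(1-u_i^2).
\end{aligned}$$
The unchanged columns contribute a polynomial with nonnegative coefficients. The change in $\prod_cA_{S_c}$ is therefore a sum of terms, each a monomial times factors $1-u_R$ or $1-u_R^2$ over pairwise disjoint sets $R$.

The functional $\Phi_r$ is multiplicative over disjoint sets of variables, and raising exponents cannot increase its value on a monomial. Hence it is nonnegative on each term. $\square$

**Theorem 11 (List size three).** *Let $t\ge1$ and $n\ge3t$, and put $b=\max\{0,4t-n\}$. For every radius $r$,*
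$$N_r^{(n)}(4,2t)=\Phi_r\Big(A_\emptyset^{\,n-4t+b}\,(A_1A_2A_3A_4)^{t-b}\,(A_{12}A_{13}A_{14})^b\Big).$$
*The configuration with these columns is also optimal for unequal radii. For $n<3t$, no four words have pairwise distance at least $2t$.*

*Proof.* Each column adds at most $4$ to the sum of the six distances. This proves the last statement.

We identify each column with its complement. Let $a_i$ count the columns $\{i\}$, and let $b_{ij}=b_{kl}$ count the columns $\{i,j\}$, where $\{i,j,k,l\}=\{1,2,3,4\}$. The distances are
$$d_{ij}=a_i+a_j+b_{ik}+b_{il}.\tag{9}$$
If the six expressions (9) are equal, comparing the three sums $d_{ij}+d_{kl}$ shows that all $b_{ij}$ are equal. It then follows that all $a_i$ are equal. This deduction does not require the counts to be nonnegative.

Among the optimal configurations, choose one with the smallest sum of distances, and subject to this, with the smallest $b_{12}+b_{13}+b_{14}$.

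Suppose that the largest distance, say $d_{12}$, is at least $2t+2$. Applying the second move to $\{1\},\{2\}$, or to $\{1,3\},\{2,3\}$, lowers $d_{12}$ by $2$ and preserves the other distances. By minimality, neither move is available, so $a_1a_2=b_{13}b_{14}=0$. After exchanging $1,2$ and then $3,4$ if necessary, $a_1=b_{13}=0$. Now (9) gives $d_{24}=d_{12}+d_{14}>d_{12}$, a contradiction.

Thus every distance is $2t$ or $2t+1$. The odd distances belong to the pairs separated by the set $S$ of centers of odd weight. Suppose that there is such a pair. Subtracting $1$ from the count of columns $S$ makes all the expressions (9) equal to $2t$. The reduced count therefore equals one of the unchanged counts, and is nonnegative. So a column $S$ is present, and the first move contradicts minimality.

Hence all distances equal $2t$. For some $b'$, we then have $b_{ij}=b'$ and $a_i=t-b'$, and there are $n-4t+b'$ constant columns. By the third move and minimality, the nonnegative integers $b'$ and $n-4t+b'$ are not both positive. Therefore $b'=b$. $\square$

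## VI. Examples and Limiting Cases

*The criterion goes beyond Lipschitz maps.* Let $Y=(100,010,001,011,101,110)$, padded with zeros to length $7$. Let $x_i=e_i$ for $i\le3$ and $x_i=e_i+e_7$ for $4\le i\le6$. Then $X$ is an expansion of $Y$, and $Y$ contains no tetrahedron. Thus $X\preceq Y$. A 1-Lipschitz map sending each $x_i$ to $y_i$ would have to send the adjacent words $0$ and $e_7$ to $0$ and $1110000$. No such map exists, even into the solid cube.

*The radius increase in (6) cannot be dropped.* Let $X_0=(e_1,e_2,e_3,e_4)$ and $Y_0=(0000,1000,1100,0100)$. Then $X_0\preceq Y_0$ by Theorem 9. Let $X$ and $Y$ consist of all concatenations of $L$ words of $X_0$ and $Y_0$, respectively, so that $m=4^L$ and $n=4L$. Condition (a) holds block by block.

The zero word is at distance $L$ from every center of $X$, whereas every word is at distance at least $2L$ from some center of $Y$. The radii must therefore grow by at least $n/4$, which is of order $\sqrt{n\log m}$ here.

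*The binary alphabet is necessary.* Let $q\ge3$, and take
$$X=(000,110,220),\qquad Y=(100,010,001),$$
which are essentially the triples of [6, Example 1]. Map the words beginning with $00$, $11$, $22$ to $y_1,y_2,y_3$, respectively, and map all other words to $000$. This map is 1-Lipschitz and sends $X$ to $Y$.

Define $Z_X$ and $Z_Y$ by summing over $q$-ary words, with all weights equal to $\ell$. A column with symbol multiplicities $(n_a)$ contributes the factor $e^{-3\ell}\sum_ae^{\ell n_a}$. Over the three columns, the total of $\sum_an_a^2$ is $15$ for both triples. The total of $\sum_an_a^3$ is $33$ for $X$ and $27$ for $Y$. Expanding in cumulants gives
$$\log(Z_X/Z_Y)=\ell^3/q+O(\ell^4),$$
which is positive for small $\ell>0$.

Fix such an $\ell$. Under the distribution proportional to $e^{-\ell\sum_id(z,x_i)}$, the three distances have a common mean $\rho$. At radius $(\rho+\varepsilon)L$, the law of large numbers shows that the intersection around $X^{(L)}$ has rate at least $\log Z_X+3\ell\rho$. The intersection around $Y^{(L)}$ has at most $(Z_Ye^{3\ell(\rho+\varepsilon)})^L$ words. For small $\varepsilon>0$, the map therefore strictly lowers the rate. Hence Corollary 6(i) fails for every $q\ge3$, already for three balls.

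Finally, Theorems 5 and 9 compare cardinalities only up to the error terms in (6). We do not know whether the exact inequality $I_r(X)\le I_r(\varphi(X))$ holds for every 1-Lipschitz map $\varphi$ of the binary cube.
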